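# Integral Global Minimization with Markov Chain Sampling: A Sharp Threshold and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—The integral approach to global minimization needs integrals over level sets of rapidly decreasing measure. We study the implementation that keeps $N$ points and replaces the worst by a Markov chain move from another point (nested sampling). The objective may be discontinuous and may carry a discontinuous penalty. The moves are assumed to be reversible, to have bounded variation in the level, and to have autocorrelation at most $\rho$. We ask how large $N$ must be, in the worst case, for the measures and mean values of the level sets to be accurate down to measure $e^{-T}$. For small fixed tolerances, the answer is polynomial in $T$ if $\rho<\rho_*=0.7617\ldots$, and exponential if $\rho>\rho_*$. The degree of the polynomial is determined exactly, and so is the exponential rate as the tolerance tends to zero. A polynomial bound is also proved for disconnected level sets whose components are not too unbalanced.

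**Keywords**—Integral global minimization, Discontinuous penalty functions, Nested sampling, Accumulation of errors, Spectral gap.

## 1. INTRODUCTION

Let $\mu$ be a Borel probability measure on a metric space $X$, let $S\subset X$ be nonempty and measurable, and let $f:X\to\mathbb R$ be bounded and measurable. We are concerned with the problem

$$c^*=\inf_{x\in S}f(x).\tag{1}$$

Neither continuity of $f$ nor a constraint qualification is assumed.

Zheng and Zhang [1] remove the constraint by a penalty that jumps at the boundary of $S$. They minimize the penalized function $F$ by the integral method [2,3], which replaces a level $c$ by the mean value of $F$ over $H_c=\{F\le c\}$. Their convergence theorem supposes exact integrals. In practice the integrals are estimated from samples, and it is asserted in [1], without proof, that the errors of successive iterations do not accumulate. Much depends on this assertion. Acceptance-rejection needs about $e^T$ trials to find one point in a level set of measure $e^{-T}$. A practical implementation therefore builds each sample from the preceding one, and inherits its errors.

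We study the implementation in which the worst of $N$ points is replaced by a Markov chain move from one of the others. It is known as nested sampling [4] or the last particle method [5]. If the new points are exact independent samples, $N$ of order $T$ is enough [5,6]; the same idealization underlies pure adaptive search [7]. With Markov moves, limit theorems for fixed $T$ are known for variants that discard points in batches [8,9]. Nonasymptotic bounds are known for a prescribed sequence of distributions, under sufficient mixing conditions [10–12]. These results do not say how much mixing is necessary, or what the method costs when there is little.

We answer both questions for reversible moves that have bounded variation in the level and autocorrelation at most $\rho$. Put

$$h(\rho)=\sqrt{1-\rho^2}\,\log\frac{1+\sqrt{1-\rho^2}}{1-\sqrt{1-\rho^2}},$$

and let $\rho_*=0.7617\ldots$ be the solution of $h(\rho)=1$. The worst-case number of points needed to follow the level sets accurately down to measure $e^{-T}$ is

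$$N=T^{1/\gamma(\rho)+o(1)}\quad(\tfrac12\le\rho<\rho_*),\qquad N=e^{(1-h(\rho)+o(1))T}\quad(\rho_*\le\rho<1).\tag{2}$$

The exponent $\gamma(\rho)$ is given in Section 2.4, and $\gamma(1/2)=1$. In the second formula the tolerance tends to zero after $T\to\infty$. For $\rho=0.5,\ 0.6,\ 0.7,\ 0.8$, the sizes are roughly $T$, $T^{1.64}$, $T^{4.3}$ and $e^{0.17T}$. The precise statements are Theorems 5.1, 6.1 and 6.2. The lower bounds concern the accuracy of the integrals, not the time needed to come near a minimizer.

Several ideas come from other fields. The function $h$ is the sharp lower bound of Gouëzel, Mathéus and Maucourant [13] for the entropy of a random walk on a group, and Lemma 3.1 is an $L^r$ version of their argument. Chatterjee and Diaconis [14] showed that entropy, rather than variance, governs the sample size in importance sampling. The regimes separated by $1/2$ and $\rho_*$ resemble fully pushed, semipushed and pulled fronts [15,16]. Dyadic summation in the manner of Young [17] is used to handle the dependence of the levels on the sample.

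Section 2 describes the algorithm and the assumptions. Section 3 estimates the propagation of a single error, and Section 4 treats the random levels. The upper bounds are proved in Section 5. A test problem in Section 6 shows that they are sharp.

## 2. LEVEL SETS AND MARKOV MOVES. A POPULATION ALGORITHM

### 2.1. Penalized Level Sets

Following [1], let $P=0$ on $S$ and $P=\delta_0+d$ off $S$, where $\delta_0>0$ and $d\ge0$ is measurable. Let $F=f+\alpha P$ with $\alpha\delta_0>\sup f-\inf f$. Every infeasible point is then worse than every feasible one, and $\inf F=c^*$.

If the distribution of $F$ has no atoms, the *depth* of $x$ is $\tau(x)=-\log\mu(H_{F(x)})$. Otherwise, as in integer programming, we replace $X$ by $X\times[0,1]$ with the product measure and put

$$\tau(x,v)=-\log\big(\mu\{F<F(x)\}+v\,\mu\{F=F(x)\}\big).$$

In both cases $\tau$ has the standard exponential distribution. After a null set is discarded, $0<\tau<\infty$ and $F$ is a nonincreasing function of $\tau$. Write

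$$X_t=\{\tau>t\},\qquad \mu_t=e^t\mu|_{X_t}.$$

The norm of $L^r(\mu_t)$ is $\|\cdot\|_{r,t}$. Functions on $X_t$ are extended by zero, and are called *centered* if their integral vanishes.

### 2.2. Markov Moves

For each $t\ge0$, let $K_t$ be a Markov kernel on $X_t$, reversible with respect to $\mu_t$ and jointly measurable in $(t,x)$. We put $K_tg=0$ off $X_t$. For a family of functions $g_u$, with $u$ in an interval, let $[g](x)$ be the supremum of $|g_u(x)|$ plus the total variation of $u\mapsto g_u(x)$. We use the following assumptions.

**(G)** $\mu_t(\varphi K_t\varphi)\le\rho\,\mu_t(\varphi^2)$ for all $t$ and all centered $\varphi\in L^2(\mu_t)$.

**(V)** For each $s\ge 0$ there is a nonnegative kernel $W_s$ on $X_s$ whose norm on $L^r(\mu_s)$ is at most $\Lambda_r<\infty$, for every $1<r<2$. Whenever $g_u(x)$ is bounded, measurable, and right continuous in $u\in[s,s+1]$, the family $K_ug_u$ is right continuous and $[Kg]\le W_s[g]$.

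Since (G) weakens as $\rho$ increases, we take $1/2\le\rho<1$. Assumption (V) passes to subintervals, because $g$ can be extended by constants. It implies $K_u\psi\le W_s\psi$ for $\psi\ge0$.

**Example 2.1.** A Metropolis move proposes a point from a $\mu$-reversible kernel $Q$ and stays put if the proposal is outside $X_t$. Then (V) holds with $W_s=2Q+3\,\mathrm{Id}$.

**Example 2.2.** A Gibbs move has $K_t(x,\cdot)=Q(x,\cdot\mid X_t)$, where $Q(x,\cdot)$ is the conditional distribution of $\mu$ on the fibre through $x$, such as a line of given direction. Let $v(y)=Q(x,\{\tau\ge\tau(y)\})$. On the null set where $v(x)=0$ we leave $x$ unmoved.

As $t$ increases, the density of $K_t(x,\cdot)$ with respect to $Q(x,\cdot)$ rises to at most $1/\max(v(x),v(y))$ and then drops to zero. On each fibre $v$ stochastically dominates a uniform variable. The kernel $1/\max(v,v')$ is bounded on $L^r(0,\infty)$ with norm $r^2/(r-1)$ [18, Theorem 341]. Hence (V) holds.

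**Remark 2.1.** Assumption (V) is preserved by mixtures with a common bound, by powers, and by changing the kernel at a bounded number of prescribed levels per unit of depth. It therefore holds for any fixed number of Metropolis, random-scan Gibbs, or hit-and-run steps. The constants do not depend on $F$ or on the dimension, but may grow exponentially with the number of steps.

### 2.3. The Algorithm

STEP 1. Draw $N\ge2$ independent points from $\mu$. Set $A:=0$.

STEP 2. Let $t$ be the depth of the worst point. Delete all points of depth $t$. If none is left, stop with failure.

STEP 3. Let $j$ be the size of the population. Choose a member $x$ uniformly, add a point drawn from $K_t(x,\cdot)$, and set $A:=A+1/j$.

STEP 4. If the size is less than $N$, go to Step 3. Otherwise go to Step 2.

The moves in the examples use the current level, not the number $t$. The unknown measure $e^{-t}$ is estimated by $e^{-A}$.

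Let $A_t$ be the value of $A$ after all replacements at depths at most $t$, with $A_t=\infty$ after a failure. When $A_t<\infty$, let $\eta_t$ be the empirical distribution of the population at that moment.

**Definition 2.1.** A run is *$\varepsilon$-accurate to depth $T$* if

$$|A_t-t|\le\varepsilon\quad\text{and}\quad|\eta_t(X_u)-\mu_t(X_u)|\le\varepsilon\qquad(0\le t\le T,\ u\ge t).$$

In such a run, at each level $c=\sup_{X_t}F$, the empirical mean value of $F$ has error at most $\varepsilon(c-c^*)$. The empirical mean of $(c-F)^j$ has error at most $\varepsilon(c-c^*)^j$. Thus the mean value, the modified variance and the higher moments used in [1] are all approximated.

### 2.4. The Exponents

Define $z>0$ by $\cosh(z/2)=1/\rho$, and put

$$k(\lambda)=\rho\cosh\big((\lambda-\tfrac12)z\big),\qquad\omega_r=k(1/r)-1/r\quad(1<r<2).$$

The function $k$ is strictly convex, with $k(1/2)=\rho$, $k(0)=k(1)=1$, and $k'(1)=z\tanh(z/2)=h(\rho)$.

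If $\rho<\rho_*$, then $k(\lambda)=\lambda$ has a unique root $\lambda_0\in[1/2,1)$. We define

$$\gamma(\rho)=1/\lambda_0-1.$$

In this case $\omega_r<0$ for $1<r<1+\gamma(\rho)$.

If $\rho\ge\rho_*$, then $0\le\omega_r\le1$, and

$$\lim_{r\downarrow1}\frac{r\omega_r}{r-1}=1-h(\rho).\tag{3}$$

## 3. PROPAGATION OF ERRORS

For a bounded function $\varphi$ on $X_t$, let $G_s=U_{s,t}\varphi$ be the solution of

$$G_s=\varphi+\int_s^tK_uG_u\,du,\qquad0\le s\le t,\tag{4}$$

obtained by iteration. The operators $U_{s,t}$ are positive, $G_s$ vanishes off $X_s$, and $\mu_s(G_s)=\mu_t(\varphi)$. We write $\|U_{s,t}\|_r$ for the norm from $L^r(\mu_t)$ to $L^r(\mu_s)$.

To include disconnected level sets, we introduce a weaker form of (G).

**(D)** Each $X_t$ is partitioned into countably many measurable pieces, which $K_t$ does not leave. For $s<t$, each piece of $X_t$ lies in a piece of $X_s$. The inequality in (G) holds for functions centered on every piece. Finally, $\mu_t(Z)\le\kappa\mu_s(Z)$ for every piece $Z$ of $X_s$ and all $s\le t\le T$.

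Thus (G) is the case of one piece, with $\kappa=1$. The constant $\kappa$ plays the role of the imbalance parameter of Aldous and Vazirani [19]. Let $\Pi_t$ denote averaging over the pieces of $X_t$.

**Lemma 3.1.** Under (D), for $1<r<2$ and bounded $g\ge0$,

$$\mu_t(g^{r-1}K_tg)\le k(1/r)\|g\|_{r,t}^r+\|\Pi_tg\|_{r,t}^r.$$

**Proof.** Let $b=2/r-1$. As a function of $\cosh y$, the quantity $\cosh(by)$ is concave, because its derivative $b\sinh(by)/\sinh y$ decreases for $y>0$. The tangent at $y=z/2$ gives

$$\cosh(by)\le c_1\cosh y+c_2,\qquad c_1+c_2\rho=k(1/r).$$

Here $0<c_1<1$. Taking $y=0$ shows $c_2>0$, and clearly $c_2\le1/\rho\le2$. Taking $y=(r/2)\log(v/w)$, we obtain

$$vw^{r-1}+v^{r-1}w\le c_1(v^r+w^r)+2c_2(vw)^{r/2}\qquad(v,w\ge0).$$

Put $v=g(x)$ and $w=g(x')$, and integrate against the symmetric measure $\mu_t(dx)K_t(x,dx')$. By (D) and Jensen's inequality,

$$\mu_t(g^{r/2}K_tg^{r/2})\le\rho\|g\|_{r,t}^r+(1-\rho)\|\Pi_tg\|_{r,t}^r.$$

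Since $c_2(1-\rho)\le1$, the result follows. ∎

**Lemma 3.2.** Under (D), for $1<r<2$ and $s\le t\le T$,

$$\|U_{s,t}\|_r\le2\kappa(1+T)e^{\max(\omega_r,0)(t-s)}.\tag{5}$$

Under (G), if $\omega_r<0$, there is $C_1=C_1(\rho,r)$ such that

$$\|U_{s,t}\varphi\|_{r,s}\le e^{\omega_r(t-s)}\|\varphi\|_{r,t}+C_1\|\varphi\|_{1,t}.\tag{6}$$

**Proof.** We may take $\varphi\ge0$. Put $y(s)=\|G_s\|_{r,s}^r=e^s\int G_s^r\,d\mu$. By (4) and Lemma 3.1,

$$-y'(s)\le r\omega_r\,y(s)+r\|\Pi_sG_s\|_{r,s}^r.$$

Under (G), $\Pi_sG_s=\mu_t(\varphi)$ on $X_s$, and integration gives (6).

Under (D), a piece $Z$ of $X_s$ is preserved by all later kernels, so $\mu_s(1_ZG_s)=\mu_t(1_Z\varphi)$. Hölder's inequality gives

$$\|\Pi_sG_s\|_{r,s}^r=\sum_Z\mu_s(Z)^{1-r}\mu_t(1_Z\varphi)^r\le\kappa^{r-1}\|\varphi\|_{r,t}^r.$$

Integration now gives (5). ∎

**Lemma 3.3.** Assume (G) and $\omega_r<0$. There is $\Theta=\Theta(\rho,r)$ such that $\|U_{s,t}\|_r\le\Theta$ and, for centered $\varphi$,

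$$\|U_{s,t}\varphi\|_{r,s}\le\Theta e^{-(t-s)/\Theta}\|\varphi\|_{r,t}.\tag{7}$$

**Proof.** The first assertion follows from (6). For the second, let $t=s+1$ and $\bar K_u=(1_{X_u}\mathrm{Id}+K_u)/2$. Then

$$U_{s,t}\varphi=e^{-1}\sum_{j\ge0}2^j\int_{s<u_1<\cdots<u_j<t}\bar K_{u_1}\cdots\bar K_{u_j}\varphi\,du.$$

Each $\bar K_u$ is a contraction of $L^1(\mu)$, so every integrand has norm at most $e^{-1}\|\varphi\|_{1,t}$ in $L^1(\mu_s)$. Also, $\bar K_u$ preserves the centered functions on $X_u$ and contracts their $L^2$ norm by the factor $(1+\rho)/2$.

Suppose that $\varphi$ is centered and $\|\varphi\|_{r,t}=1$. Split it according to whether $|\varphi|\le\ell$, and center both parts on $X_t$. This gives

$$\|\bar K_{u_1}\cdots\bar K_{u_j}\varphi\|_{1,s}\le2\ell\Big(\frac{1+\rho}2\Big)^j+2\ell^{1-r}.$$

Choose $\epsilon>0$ with $C_1\epsilon<1-e^{\omega_r}$. Then choose $\ell$ and $j$ so that the last bound is at most $\epsilon/e$. With $c=e^{-2}2^j/j!$, we obtain for all centered $\varphi$

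$$\|U_{s,t}\varphi\|_{1,s}\le c\epsilon\|\varphi\|_{r,t}+(1-c)\|\varphi\|_{1,t}.$$

Together with (6), this bounds the evolution of the pair of norms by the matrix

$$\begin{pmatrix}e^{\omega_r}&C_1\\c\epsilon&1-c\end{pmatrix},$$

whose spectral radius is less than one. Iteration proves (7). ∎

**Remark 3.1.** For $r=2$ the condition $\omega_r<0$ becomes $\rho<1/2$. To pass beyond $1/2$, the rest of the argument must use only moments of order less than two.

## 4. THE EFFECT OF THE RANDOM LEVELS

### 4.1. Stopping and Envelopes

Call each execution of Step 3 a *birth*. Birth $i$ takes place at depth $u_i$ and produces a point $Y_i$. Let $\eta^i$ be the population just before it, each point having mass $1/N$. Let $a_i=1/(N\eta^i(1))$ be the increment of $A$. Put $B_t=A_t-t$. For an interval $I$, define

$$\int_I\eta(g_u)\,dA=\sum_{u_i\in I}a_i\eta^i(g_{u_i}),\qquad\int_I\eta(g_u)\,dB=\int_I\eta(g_u)\,dA-\int_I\eta_u(g_u)\,du,$$

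$$m_I(g)=\frac1N\sum_{u_i\in I}g_{u_i}(Y_i)-\int_I\eta(K_ug_u)\,dA.$$

The last expression is a sum of martingale differences indexed by the births.

Let $I=(a,b]$ and $A_b<\infty$. If $g$ vanishes off $X_b$, and $G$ solves (4) with $t\ge b$, then

$$\eta_b(g)-\eta_a(g)=m_I(g)+\int_I\eta(K_ug)\,dA,\tag{8}$$

$$\eta_b(G_b)-\eta_a(G_a)=m_I(G)+\int_I\eta(K_uG_u)\,dB.\tag{9}$$

Indeed, in both cases the function vanishes at each point when that point is deleted.

Let $0<\theta\le\delta\le1/4$. Divide $(0,T]$ into *blocks* $J=(s,s+\delta]$, the last possibly shorter. Let $\sigma$ be the first depth at which the oscillation of $B$ since the start of the current block is at least $\theta$, with $\sigma=\infty$ if there is none. A jump of $A$ is determined by the number of points deleted. Hence the event $\{u_i<\sigma\}$ is known before birth $i$.

In the proofs of this section, the increments $A(I)$ and $B(I)$, the sums $m_I$, and all integrals along the run count only depths $u<\sigma$. We put $\eta_t=0$ for $t\ge\sigma$ and

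$$\bar\eta_t=(\eta_t-\mu_t)1_{\{t<\sigma\}}.$$

Then $A(J)\le2\delta$, and $B$ has total variation at most $3\delta<1$ on $J$.

For a block $J$ starting at $s$, write $W=W_s$ and

$$\Gamma=\Gamma_J=\eta_s+\frac1N\sum_{u_i\in J,\ u_i<\sigma}\delta_{Y_i},\qquad\psi^*=\sum_{j\ge0}(2\delta W)^j\psi.$$

The measure $\Gamma$ dominates all populations that occur in $J$ before $\sigma$.

**Lemma 4.1.** Assume (V). Let $\|\cdot\|$ be a weighted $L^r$ norm, $r\ge1$, in which $W$ has norm at most $1/(4\delta)$. Let $\psi\ge0$.

(a) $\|\psi^*\|\le2\|\psi\|$ and $\mathbb E\Gamma(\psi)\le\mathbb E\eta_s(\psi^*)$.

(b) If $\Gamma(\psi^*)<\infty$, then $\Gamma(\psi)\le\eta_s(\psi^*)+m_J(\psi^*)$.

(c) For $I\subset J$, $\big|\int_I\eta(g_u)\,dB\big|\le\operatorname{osc}_I(B)\,\Gamma([g])$.

(d) If $t\in J$ and $G$ solves (4) on $[s,t]$, then $\|[G]\|\le3\|G_t\|$.

**Proof.** The first part of (a) is a geometric series. Let $\Gamma^{(j)}$ be the part of $\Gamma$ formed by the $j$th generation of descendants of $\eta_s$. Since $A(J)\le2\delta$, we have $\mathbb E\Gamma^{(j+1)}(\psi)\le2\delta\,\mathbb E\Gamma^{(j)}(W\psi)$. Summation proves the second part.

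For (b), use $\psi^*=\psi+2\delta W\psi^*$ and

$$\Gamma(\psi^*)\le\eta_s(\psi^*)+m_J(\psi^*)+2\delta\,\Gamma(W\psi^*).$$

For (c), order the births at a common depth as they occur. The life of each member $x$ of the population is then an interval. Summation by parts bounds its contribution by $\operatorname{osc}_I(B)[g](x)/N$.

For (d), iteration of (4) gives $|G_u|\le|G_t|^*$. The variation of $G$ is therefore at most $\delta W|G_t|^*$. ∎

Let $\psi\ge0$ be bounded on $X_t$, let $G_u=U_{u,t}\psi$, and let $s\le t$ be the start of a block. Stop (9) just before $\sigma$, and use $G\ge0$ and part (c). We obtain

$$\mathbb E\eta_t(\psi)\le\mathbb E\eta_s(G_s)+\theta\sum_J\mathbb E\Gamma_J\big(W[G]\big).\tag{10}$$

The sum is over the blocks meeting $(s,t]$, and $[G]$ is taken on the part of the block up to $t$. Both (10) and Lemma 4.1(a) remain true if the expectations are restricted to an event determined by the initial sample.

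### 4.2. A General Error Bound

**Proposition 4.1.** Let $1<p<q<2$, $r=q/p$, $\zeta=1/p-1/q$, $0\le\omega\le1$ and $\Theta\ge1$. Assume (V), and suppose that

$$\|U_{s,t}\|_r\le\Theta,\qquad\|U_{s,t}\|_q\le\Theta e^{\omega(t-s)}\qquad(s\le t\le T).$$

Suppose also that one of the following holds:

(I) $T\le\Theta$;

(II) $\omega=0$, and (7) holds for both exponents $r$ and $q$.

Put $L=\Theta N^\zeta$ and $\nu=N^{1/p-1}$. For $0<\varepsilon\le1$, the probability that the run is not $\varepsilon$-accurate to depth $T$ is at most

$$CL^{41}(1+T)(e^{\omega T}\nu)^p\varepsilon^{-4}.\tag{11}$$

Moreover, there is an event $\mathcal G\subset\{A_T<\infty\}$, whose complement has probability at most (11) with $\varepsilon=1$, such that

$$\mathbb E\big[|\eta_t(\varphi)-\mu_t(\varphi)|;\mathcal G\big]\le L^4e^{\omega T}\nu\|\varphi\|_{q,t}\qquad(t\le T).\tag{12}$$

The constant $C$ depends only on $p,q,\Lambda_r,\Lambda_q$ and, in case (II), on $\Theta$.

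In the rest of this section, constants have the same dependence. We may assume that $N$ is large and $L^{14}\le N$, since otherwise (11) exceeds one and $\mathcal G$ may be taken empty. Constants and $\log N$ are then smaller than any fixed positive power of $L$. Take

$$\delta=L^{-1},\qquad\theta=L^{-14}.$$

**Lemma 4.2.** For every block and every $\psi\ge0$, we have $\mathbb E\Gamma(\psi)\le C\|\psi\|_{r,s}$.

**Proof.** Let $w$ be the supremum of $\mathbb E\eta_t(\psi)$ over $t\le T$ and bounded $\psi\ge0$ with $\|\psi\|_{r,t}\le1$. By Lemma 4.1(a) and induction on the blocks, $w$ is finite, and it suffices to show $w\le C$. By parts (a) and (d), each expectation in the sum in (10) is at most $C\Theta w$.

In case (I), take $s=0$ in (10). This gives $w\le1+C\theta L^3w$, so $w\le2$.

In case (II), choose $\ell$ and $T_0$ with $\Theta\ell^{1-r}\le1/8$ and $2\Theta e^{-T_0/\Theta}\le1/8$. Apply (10) to $\psi1_{\{\psi>\ell\}}$, whose mean is at most $\ell^{1-r}$. If $t<T_0$, take $s=0$. Otherwise take for $s$ the last start of a block not exceeding $t-T_0$. In the latter case, separating the mean from the centered part gives $\|G_s\|_{r,s}\le1/4$. Hence

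$$w\le\ell+1+w/4+C\theta Lw,$$

and $w\le C$. ∎

In particular, a given null set is almost surely not visited before $\sigma$.

For a random variable $Z$, write $\|Z\|_{\mathbb P}=(\mathbb E|Z|^p)^{1/p}$. The *size* of a finite family $(Z_I)$ is $(\sum_I\mathbb E|Z_I|^p)^{1/p}$. Define

$$D=\nu+\sup_{t\le T}\ \sup_{\|\varphi\|_{q,t}\le1}e^{-\omega t}\|\bar\eta_t(\varphi)\|_{\mathbb P},\qquad D_J=De^{\omega(s+\delta)}.$$

Since $\eta_t(|\varphi|)^p\le\eta_t(|\varphi|^p)$ and $q=pr$, Lemma 4.2 shows that $D$ is finite and that bounded $\varphi$ suffice in its definition.

We record three estimates on a block $J$. Let $\Phi\ge0$, and let the intervals $I=(a,b]\subset J$ be deterministic, disjoint, and at most $2N$ in number.

First, martingale differences satisfy $\mathbb E|\sum d_i|^p\le2\sum\mathbb E|d_i|^p$ [20]. If $|g_u|\le\Phi$, it follows that $\sum_I\mathbb E|m_I(g)|^p\le8N^{1-p}\mathbb E\Gamma(\Phi^p)$. Thus

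$$(m_I(g))_I\ \text{ has size at most }\ C\nu\|\Phi\|_{q,s}.\tag{13}$$

Second, if $\sum_I|\varphi_I|\le\Phi$, then $\sum_I\|\varphi_I\|_{q,s}^q\le\|\Phi\|_{q,s}^q$. By Hölder's inequality,

$$(\bar\eta_a(\varphi_I))_I\ \text{ has size at most }\ CN^\zeta D_J\|\Phi\|_{q,s}.\tag{14}$$

Third, Lemma 4.1(b) and (13) give

$$\Gamma(\Phi)\le2\|\Phi\|_{q,s}+\xi(\Phi),\qquad\xi(\Phi)\ge0,\quad\|\xi(\Phi)\|_{\mathbb P}\le CD_J\|\Phi\|_{q,s}.\tag{15}$$

Let $\beta=\beta_J$ be the $p$-variation of $B$ on $J$, that is, the supremum of $(\sum|B(I)|^p)^{1/p}$ over all partitions of $J$. Note that $\beta\le1$. Let $\beta_0$ be the fraction of the population deleted at depth $\sigma$ if $\sigma\in J$, and zero otherwise.

**Lemma 4.3.** $\|\beta\|_{\mathbb P}+\|\beta_0\|_{\mathbb P}\le L^2D_J$.

**Proof.** For $I=(a,b]\subset J$, write $1_I$ for the indicator of $\{\tau\in I\}$. Count the points with depth in $I$ that are present at $a$ or born in $I$. Their number, divided by $N$, is

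$$n_I=\eta_a(1_I)+m_I(1_I)+\int_I\eta(K_u1_I)\,dA.$$

The number of births in $I$, divided by $N$, is $\int_I\eta(1)\,dA$. Each birth replaces a deleted point, so this is at most $n_I$, with equality if $b<\sigma$. A direct calculation gives the deterministic identity

$$\mu_a(1_I)+\int_a^b\mu_u(1_I)\,du=|I|.$$

Consequently

$$\max(n_I,A(I))\le|I|+R_I,\qquad\text{and}\qquad|B(I)|\le R_I\ \text{ if }b<\sigma,\tag{16}$$

where

$$R_I=|\bar\eta_a(1_I)|+|m_I(1_I)|+\Big|\int_I\bar\eta_u(K_u1_I)\,du\Big|+\Big|\int_I\eta(K_u1_I)\,dB\Big|+\int_I(1-\eta(1))\,dA.$$

Bisect $J$ repeatedly until there are $n\in[N,2N)$ equal cells. Consider the intervals of one generation. The first three terms of $R_I$ have size at most $CN^\zeta D_J$, by (14), (13) and Minkowski's inequality. By Lemma 4.1(c) and (15), the fourth terms sum to at most

$$\beta\,\Gamma(W1_J)\le C\delta^{1/2}\beta+\xi(W1_J).$$

The fifth terms sum to at most $2\delta\beta$, because $1-\eta^i(1)$ does not exceed the jump of $B$ at $u_i$. Thus, for each generation,

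$$\Big(\sum_IR_I^p\Big)^{1/p}\le Y+C\delta^{1/2}\beta,\qquad\|Y\|_{\mathbb P}\le CN^\zeta D_J.\tag{17}$$

An interval ending before $\sigma$ is a union of at most two intervals of each generation and at most two parts of cells. Disjoint intervals use disjoint such constituents. By (16), the total variation of $B$ on a cell $I$ is at most $2|I|+R_I$. The lengths of the cells have $\ell^p$ norm at most $\nu$. Hence

$$\beta\le C\nu+C\sum_{\text{generations}}\Big(\sum_IR_I^p\Big)^{1/p}.$$

Insert (17). Since $C\delta^{1/2}\log N\le1/2$, the terms containing $\beta$ can be absorbed. Therefore $\|\beta\|_{\mathbb P}\le CN^\zeta(\log N)D_J$.

Finally, $\beta_0\le n_I$ for the cell $I$ containing $\sigma$. By (16) and (17), $\beta_0$ satisfies the same bound. ∎

The next lemma shows that the last term of (9) is much smaller than the error $D_J$ itself.

**Lemma 4.4.** Let $J$ be a block or an initial part of one. Let $g_u$ be right continuous and centered on $X_u$, with $[g]\le\Phi$ on the closure of $J$. Then $R=\int_J\eta(g_u)\,dB$ satisfies

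$$\|R\|_{\mathbb P}\le2L^{-4}D_J\|\Phi\|_{q,s},\qquad\mathbb E|R|\le2L^5D_J^p\|\Phi\|_{q,s}.$$

**Proof.** Normalize $\|\Phi\|_{q,s}=1$. Let $p'=p/(p-1)$, and let $\beta'$ be the $p'$-variation of $B$ on $J$. We first prove

$$|R|\le(\beta'+N^{-1/p})Y,\qquad\|Y\|_{\mathbb P}\le L^3D_J.\tag{18}$$

Let $n\in[N,2N)$ be a power of two. Cut $J$ where the increasing function $u-s+\mu_s(\operatorname{Var}_{[s,u]}g)$ first reaches the successive multiples of $2/n$. This gives $n$ cells $I_j=(t_j,t_{j+1}]$, some possibly empty, with

$$|I_j|+\mu_s(w_j)\le2/n,\qquad w_j=\operatorname{Var}_{[t_j,t_{j+1})}g.$$

Almost surely no birth before $\sigma$ occurs at a cut. Put $Z_u=\eta_u(g_u)=\bar\eta_u(g_u)$. We compare $R$ with $\sum_jZ_{t_j}B(I_j)$.

Inside $I_j$, the integrand of $R$ differs from $Z_{t_j}$ by at most

$$y_j=\eta_{t_j}(w_j)+|m_{I_j}(\Phi)|+A(I_j)\Gamma(W\Phi).$$

The first term accounts for the points present at $t_j$, and the other two for points born later. The numbers $\mu_{t_j}(w_j)$ have $\ell^p$ norm at most $C\nu$. The numbers $A(I_j)$ have $\ell^p$ norm at most $\min(1,\beta+2\nu)$. By (13)–(15) and Lemma 4.3, the family $(y_j)$ therefore has size at most $CL^2D_J$.

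The total variation of $B$ on $I_j$ is at most $|B(I_j)|+2|I_j|$. Hölder's inequality gives

$$\Big|R-\sum_jZ_{t_j}B(I_j)\Big|\le(\beta'+4N^{-1/p})\Big(\sum_jy_j^p\Big)^{1/p}.$$

Next, group the cells dyadically by their indices. Telescoping gives

$$\sum_jZ_{t_j}B(I_j)=Z_sB(J)+\sum(Z_b-Z_a)B(I'),$$

where $I=(a,b]$ and $I'$ run over the left and right halves of the dyadic groups. Only terms with $b<\sigma$ can be nonzero. For these, (8) and the centering of $g$ give

$$Z_b-Z_a=\bar\eta_a(g_b-g_a)+m_I(g_b)+\int_I\bar\eta_u(K_ug_b)\,du+\int_I\eta(K_ug_b)\,dB.$$

Over one generation, the first three terms have size at most $CN^\zeta D_J$. By Lemma 4.1(c) and (15), the last terms have $\ell^p$ norm at most

$$\beta\,\Gamma(W\Phi)\le C\beta+\xi(W\Phi).$$

Their size is thus at most $CL^2D_J$. Apply Hölder's inequality in each of the $\log_2n$ generations. Together with $\|Z_s\|_{\mathbb P}\le D_J$, this proves (18).

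The increments of $B$ on $J$ are at most $\theta$ in absolute value, and its total variation is at most one. Hence $\beta'\le\theta^{1/p}\le L^{-7}$. Also $N^{-1/p}\le L^{-7}$, so (18) gives the first assertion.

For the second, we have $\beta'^{\,p'}\le\beta^p$ and $N^{-p'/p}\le\nu^p$. By Lemma 4.3, the $L^{p'}(\mathbb P)$ norm of $\beta'+N^{-1/p}$ is at most $2(L^2D_J)^{p-1}$. Apply Hölder's inequality to (18). ∎

**Proof of Proposition 4.1.** Let $\varphi$ be bounded and centered, with $\|\varphi\|_{q,t}\le2$, and let $G_u=U_{u,t}\varphi$. On $\{t<\sigma\}$, identity (9) reads

$$\bar\eta_t(\varphi)=\bar\eta_0(G_0)+\sum_J\Big(m_J(G)+\int_J\eta(K_uG_u)\,dB\Big),$$

where the blocks are cut off at $t$. In both cases (I) and (II), Lemma 4.1(d) gives

$$\sum_Je^{\omega s}\|[G]\|_{q,s}\le CL^3e^{\omega t}.$$

The initial points are independent, so $\|\bar\eta_0(G_0)\|_{\mathbb P}\le C\nu\|G_0\|_{q,0}$. Since $\bar\eta_t$ annihilates constants, (13) and Lemma 4.4 yield $D\le CL^3\nu+CD/L$. Therefore

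$$D\le L^4\nu.\tag{19}$$

This proves (12) with $\mathcal G=\{\sigma>T\}$.

Write $\Delta=e^{\omega T}\nu$. If $\sigma\in J$ and $\beta_0\le1/2$, the jump of $A$ at $\sigma$ is at most $2\beta_0$. So $\sigma\in J$ always implies $\beta+2\beta_0\ge\theta$. There are at most $L(1+T)$ blocks. Lemma 4.3, (19) and Markov's inequality give

$$\mathbb P(\sigma\le T)\le CL^{41}(1+T)\Delta^p.$$

Now take $G_u=U_{u,T}1_{X_T}$, so that $\mu_u(G_u)=1$. For $t<\sigma$, identity (9) becomes

$$B_t=\bar\eta_t(G_t)-\bar\eta_0(G_0)-m_{(0,t]}(G)-\int_0^t\eta(K_uG_u-1_{X_u})\,dB+\int_0^t(1-\eta(1))\,dA.$$

We bound each term simultaneously at all ends of blocks.

- Each of the first two terms has $p$th moment at most $CL^{10}\Delta^p$, and we use a union bound.
- For the martingale, the $p$th moments of the differences in one block sum to at most $CL^2\Delta^p$, as in (13). We use [20] and Doob's inequality.
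- By Lemma 4.4, each block contributes at most $CL^{14}\Delta^p$ to the first integral, in absolute mean.
- Each block contributes to the last integral at most the sum of the squared jumps of $A$, which is at most $\beta_J^p$.

Within a block, $B$ changes by at most $\beta_J$, and $\mathbb E\beta_J^p\le CL^{12}\Delta^p$. Altogether, with $\varepsilon'=\varepsilon/6$,

$$\mathbb P\Big(\sigma\le T\ \text{ or }\ \sup_{t\le T}|B_t|>\varepsilon'\Big)\le CL^{41}(1+T)\Delta^p\varepsilon^{-2}.$$

Finally, consider the depths $t\le T$ that are multiples of $\varepsilon'$. For each of them, consider the sets $X_u$ whose $\mu_t$-measure is a multiple of $\varepsilon'$. There are at most $C(1+T)\varepsilon^{-2}$ such pairs. By (19), all satisfy $|\bar\eta_t(X_u)|\le\varepsilon'$, except with a probability bounded by (11).

By monotonicity, the error at these depths is then at most $2\varepsilon'$ for every $u$. Between consecutive depths of the grid, $\mu_t$ changes by at most $\varepsilon'$ on any set. The measure $\eta_t$ changes by at most the increment of $A$, which is at most $3\varepsilon'$. The run is therefore $\varepsilon$-accurate. ∎

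## 5. THE COST OF THE ALGORITHM

Let $\mathrm{Fail}(N,T,\varepsilon)$ be the probability that a run with $N$ points is not $\varepsilon$-accurate to depth $T$. In this section $N\ge2$, $T\ge0$ and $0<\varepsilon\le1$ are arbitrary.

**Theorem 5.1.** Assume (V) and (G).

(i) If $\rho<\rho_*$ and $0<\gamma<\gamma(\rho)$, then

$$\mathrm{Fail}(N,T,\varepsilon)\le C(1+T)\varepsilon^{-4}N^{-\gamma}.$$

Moreover, there is an event $\mathcal G$ of probability at least $1-C(1+T)N^{-\gamma}$ such that

$$\mathbb E\big[|\eta_t(\varphi)-\mu_t(\varphi)|;\mathcal G\big]\le CN^{-\gamma/(1+\gamma)}\|\varphi\|_{2,t}\qquad(t\le T).\tag{20}$$

(ii) If $\rho_*\le\rho<1$ and $\chi>1-h(\rho)$, there is $\gamma>0$ such that

$$\mathrm{Fail}(N,T,\varepsilon)\le C\varepsilon^{-4}\big(e^{\chi T}/N\big)^\gamma.$$

The constants depend only on $\rho$, the chosen exponent, and the numbers $\Lambda_r$.

**Proof.** For (i), fix $p$ with $1+\gamma<p<1+\gamma(\rho)$. Take $q\in(p,1+\gamma(\rho))$ so close to $p$ that

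$$p-1-41\zeta\ge\gamma,\qquad1-1/p-4\zeta\ge\gamma/(1+\gamma).$$

Both $\omega_q$ and $\omega_{q/p}$ are negative. By Lemma 3.3, case (II) of Proposition 4.1 applies with $\Theta$ independent of $T$. The assertions follow from (11) and (12).

For (ii), use (3) to fix $p\in(1,2)$ with $p\omega_p<\chi(p-1)$. By (5), case (I) applies with $\omega=\omega_q$ and $\Theta=2(1+T)e^{\omega_rT}$. The bound (11) is then at most

$$C\varepsilon^{-4}(1+T)^{42}e^{(41\omega_r+p\omega_q)T}N^{-\gamma},\qquad\gamma=p-1-41\zeta.$$

As $q\downarrow p$, both $\omega_r$ and $\zeta$ tend to zero. We may therefore choose $q$ so that $\gamma>0$ and $41\omega_r+p\omega_q<\chi\gamma$. ∎

**Remark 5.1.** The bound (20) does not grow with $t$. In this sense the errors do not accumulate when $\rho<\rho_*$.

**Theorem 5.2.** Assume (V) and (D). The bound on $\mathrm{Fail}(N,T,\varepsilon)$ in Theorem 5.1(i) holds with the additional factor $(\kappa(1+T))^{41}$. The bound in Theorem 5.1(ii) holds with the additional factor $\kappa^{41}$.

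**Proof.** Choose $p$ and $q$ as before. By (5), case (I) of Proposition 4.1 applies with $\omega=\max(\omega_q,0)$ and $\Theta=2\kappa(1+T)e^{\max(\omega_r,0)T}$. ∎

Thus, for $\rho<\rho_*$, a population polynomial in $T$ and $\kappa$ suffices even if no move passes between components. The exponent 41 has not been optimized.

We now return to problem (1). As in [1], a set is *robust* if it has the same closure as its interior, and a probability measure is a *$Q$-measure* if it is positive on nonempty open sets.

**Corollary 5.1.** Let $\mu$ be a $Q$-measure, let $c>c^*$, and suppose that $S_c=\{x\in S:f(x)<c\}$ is robust. Then $T=-\log\mu(S_c)$ is finite. Assume (V) and (G) with $\rho<\rho_*$, and let $0<\gamma<\gamma(\rho)$.

If $N\ge C((1+T)\varepsilon^{-4})^{1/\gamma}$, then with probability at least $0.99$ the run is $\varepsilon$-accurate to depth $T$, and the whole population lies in $S_c$ after at most $N(T+1)$ moves.

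**Proof.** The set $S_c$ is nonempty and robust, so it has an interior point and positive measure. Every point outside $S_c$ has a larger value of $F$ than every point of $S_c$. Hence $X_T\subset S_c$. The number of births up to depth $T$ is at most $NA_T$. Apply Theorem 5.1(i). ∎

## 6. A TEST PROBLEM

**Example 6.1.** Minimize the identity function on $(0,1)$, with Lebesgue measure. In the depth coordinate, $X=(0,\infty)$, $\mu(dx)=e^{-x}dx$ and $\tau(x)=x$.

Fix $1/2<\rho<1$, let $z$ be as in Section 2.4, and put $\pi_+=1/(1+e^z)$ and $\pi_-=1-\pi_+$. With probability $\pi_+$, the kernel $K_t$ moves $x$ to $x+z$. With probability $\pi_-$, it moves $x$ to $x-z$ if $x-z>t$, and otherwise to a fresh point drawn from $\mu$ conditioned on $(t,t+z]$. Note that

$$\pi_+e^{\lambda z}+\pi_-e^{-\lambda z}=k(\lambda).$$

**Lemma 6.1.** These kernels are reversible and satisfy (G) and (V).

**Proof.** Reversibility follows from $\pi_+=e^{-z}\pi_-$. The two shifts form a self-adjoint operator on $L^2(\mu_t)$ of norm at most $2\pi_+e^{z/2}=\rho$. The fresh draw adds an operator of rank one. The spectral subspace of $K_t$ above $\rho$ therefore has dimension at most one, and it contains the constants. This proves (G).

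Assumption (V) holds with

$$W_s\psi(x)=C\Big(\psi(x+z)+\psi(x-z)1_{\{x-z>s\}}+1_{\{x\le s+1+z\}}\int_s^{s+1+z}\psi(y)\,dy\Big).\quad∎$$

### 6.1. The Polynomial Range

Consider a branching random walk in continuous time $y$. Each individual stays at its position $x$. At rate one, it gives birth to a child at $x\pm z$, with probabilities $\pi_\pm$. Its *height* at time $y$ is $x-y$. The *free family* of an individual is this process with individuals discarded as soon as their height is at most $1/10$.

The exponent in the next lemma is known from the total progeny of killed branching random walks [21]. We prove the form that we need.

**Lemma 6.2.** Let $1/2<\rho<\rho_*$ and $b>1/\lambda_0$. There is $C$ such that the following holds for large $N$. With probability at least $N^{-b}$, the free family of an individual of height at least one has more than $N$ members at some moment within time $C\log N$.

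**Proof.** Without discarding, the mean distribution of height increments at time $R$ is $e^R$ times the law of a compound Poisson variable minus $R$. Its Laplace transform is $e^{R(k(\lambda)-\lambda)}$. Let $\lambda\in\{\lambda_0,1\}$ and $v=k'(\lambda)-1$. By Cramér's theorem, the expected number of individuals with increment at least $vR$ is $e^{-\lambda vR+o(R)}$. Denote the two velocities by $v_0<0$ and $v_1>0$.

Fix a small $\epsilon>0$, and choose first $R$ and then $\ell$ large. Count only individuals whose ancestral heights never fall more than $\ell$ below the initial height. The two expected counts then satisfy

$$M_0\ge e^{(\lambda_0-\epsilon)|v_0|R}>1,\qquad1>M_1\ge e^{-(1+\epsilon)v_1R}.$$

Repeating each selection in successive periods of length $R$ gives two Galton–Watson processes with finite offspring variance. By the second moment inequality, the first has at least $M_0^n/2$ members in generation $n$ with probability at least $c>0$. The second survives $n$ generations with probability at least $cM_1^n$.

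Put $n_0=\lceil\log(4N)/\log M_0\rceil$ and $n_1=\lceil n_0|v_0|/v_1\rceil$. With probability bounded below, a quick succession of upward births produces an individual of height at least $\ell+1$ within time $1/2$. From it, run the second process for $n_1$ generations. From one survivor, run the first process for $n_0$ generations.

None of the selected lines is discarded. At least $2N$ individuals result with probability at least

$$c'M_1^{n_1}\ge c''N^{-(1+\epsilon)/(\lambda_0-\epsilon)}.$$

For small $\epsilon$ and large $N$, this exceeds $N^{-b}$. ∎

**Theorem 6.1.** In Example 6.1, let $1/2<\rho<\rho_*$, $\gamma>\gamma(\rho)$ and $T=N^\gamma$. Then

$$\mathbb P\Big(\sup_{t\le T}|A_t-t|\le\tfrac1{20}\Big)\to0\qquad(N\to\infty).$$

**Proof.** Since $\gamma(\rho)<1$, we may assume $\gamma<1$. Run the algorithm in continuous time $y$, letting each member give birth at rate one and making deletions instantaneous. Let $t(y)$ be the current depth.

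A population of size $j$ waits for an exponential time of mean $1/j$. So, along the births, $y-A$ is a martingale with conditional variances $1/j^2$. Stop it when the size falls below $N/2$ or $A$ exceeds $T+1$. Its variance is then $O(T/N)$, which tends to zero.

On the event in the theorem, the jumps of $A$ are at most $1/10$, so the size stays above $N/2$. By Doob's inequality, it suffices to prove that the following event $\mathcal E$ has probability tending to zero: for all $y\le T-1$, the size is at least $N/2$ and $|t(y)-y|\le1/10$.

Construct the free families with the same clocks and the same choices of sign as the algorithm. On $\mathcal E$, a point of height greater than $1/10$ lies above the current depth. Hence the free family of any member stays inside the population, and cannot have more than $N$ members.

Choose $b$ with $1/\lambda_0<b<1+\gamma$. Divide $[0,T-1]$ into windows of length $C\log N+1$. While the conditions of $\mathcal E$ hold, upward births occur at rate at least $\pi_+N/2$. So the first $1/10$ of a time unit in a window contains at least $cN$ of them, except with probability $e^{-cN}$.

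At the end of that period these children have height at least $z-1/5>1$, because $z>3/2$ when $\rho<\rho_*$. Their subsequent free families are conditionally independent. By Lemma 6.2, the conditional probability that the conditions of $\mathcal E$ persist through the window is at most

$$e^{-cN}+(1-N^{-b})^{cN}\le1-c'N^{1-b}.$$

Therefore $\mathbb P(\mathcal E)\le\exp(-c''N^{1+\gamma-b}/\log N)\to0$. ∎

**Remark 6.1.** The value $\gamma(1/2)=1$ is also sharp. Exact sampling, $K_t(x,\cdot)=\mu_t$, satisfies (G) and (V). In that case $(N-1)A_T$ is Poisson with mean $NT$, so accuracy requires $N$ to be at least of order $T$.

### 6.2. The Exponential Range

**Theorem 6.2.** In Example 6.1, let $\rho_*<\rho<1$ and $0<\chi<1-h(\rho)$. There is $\varepsilon>0$ such that

$$\sup_{2\le N\le e^{\chi T}}\mathbb P\Big(\sup_{t\le T}|A_t-t|\le\varepsilon\Big)\to0\qquad(T\to\infty).$$

**Proof.** Choose $\chi'\in(\chi,1-h(\rho))$. Since $k'(1)=h(\rho)$, there is $\lambda>1$ with $\lambda-k(\lambda)>\chi'(\lambda-1)$. We use the norms

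$$\|\psi\|_{(t)}=\int_t^\infty|\psi(x)|e^{-\lambda(x-t)}dx=\mu_t(|\psi|g_t),\qquad g_t(x)=e^{-(\lambda-1)(x-t)}.$$

A fresh point lies above $x-z$, and $g_t$ is decreasing. Hence $K_tg_t\le k(1-\lambda)g_t=k(\lambda)g_t$. By reversibility, $\|K_t\psi\|_{(t)}\le k(\lambda)\|\psi\|_{(t)}$. Equation (4) then gives

$$\|U_{s,t}\psi\|_{(s)}\le e^{(k(\lambda)-\lambda)(t-s)}\|\psi\|_{(t)}.$$

The kernels $W_s$ of Lemma 6.1 are uniformly bounded in these norms. Use the stopping rule of Section 4.1 with a small fixed $\delta$ and with $\theta=3\varepsilon\le\delta$. The event in the theorem implies $\sigma>T$.

Let $\mathcal A$ be the event that all initial depths are at most $\log N+\sqrt T$. Its complement has probability at most $e^{-\sqrt T}$. For the stopped population, put

$$w_s=\sup\big\{\mathbb E[\eta_s(\psi);\mathcal A]:\ \psi\ge0,\ \|\psi\|_{(s)}\le1\big\}.$$

Then $w_0\le(Ne^{\sqrt T})^{\lambda-1}$. Apply (10) to one block, and use Lemma 4.1(a) and (d). If $\varepsilon$ is small enough,

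$$w_{s+\delta}\le\big(e^{(k(\lambda)-\lambda)\delta}+C\varepsilon\big)w_s\le e^{-\chi'(\lambda-1)\delta}w_s.$$

Take $\psi=1_{X_s}$ at the start $s$ of the last block. We obtain

$$\mathbb P(\{\sigma>T\}\cap\mathcal A)\le w_s\le\big(Ne^{\sqrt T-\chi'(T-1)}\big)^{\lambda-1}.$$

This tends to zero uniformly for $N\le e^{\chi T}$. ∎

## 7. CONCLUSIONS

For reversible moves satisfying (V) and (G), the worst-case size of the population is given by (2). When the autocorrelation is below $0.7617\ldots$, the integrals required by the penalty method can be followed to a level set of measure $e^{-T}$ with a number of moves polynomial in $T$. No continuity or constraint qualification is used. Above this threshold, exponentially many points may be needed even in one dimension. As $\rho\to1$, the exponential rate tends to that of acceptance-rejection.

The spectral condition must be checked for the problem at hand, and kernels tuned from the current population are not covered. For disconnected level sets we have proved a polynomial bound but have not determined its best degree. At $\rho=\rho_*$ the required size is subexponential in $T$, and its exact order remains open.
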